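\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\m}{\mathfrak{m}}

\begin{document}
\title[Smaller calibrations]{Failure of the Ma--Trudinger--Wang condition yields smaller calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The calibration of Kim, McCann and Warren bounds by $1$ the mass of every cycle of degree one in their pseudo-metric. We consider twisted, nondegenerate, semiconcave costs on closed oriented $n$-manifolds which violate the weak Ma--Trudinger--Wang condition at some point. For suitable smooth positive densities we construct calibrations that lower the bound to any $\varepsilon>0$ if $n\ge3$, and to $7/8+\varepsilon$ if $n=2$. For the squared Riemannian distance and $n\geq 3$, this combines with a recent global support theorem to give a zero--one law for the maximal mass. It also gives a version of Loeper's counterexample whose robustness in total variation is best possible.
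\end{abstract}
\maketitle

\section{Introduction}

This article asks whether the calibration attached to optimal transportation in \cite{KMW} gives the best possible bound for the mass of cycles. In dimension three and higher, we find that one point of negative Ma--Trudinger--Wang curvature allows it to be beaten by an arbitrarily large factor.

Let $M$ and $\bar M$ be closed connected oriented manifolds of dimension $n\ge2$. Let $c:M\times\bar M\to\R$ be a cost which is semiconcave in coordinate charts and smooth on an open set $N$. Throughout we assume:
\begin{itemize}
\item[(A1)] for each $x$, the map $\bar x\mapsto Dc(x,\bar x)$ is injective on $\{\bar x:(x,\bar x)\in N\}$;
\item[(A2)] $\det D\bar Dc\neq0$ on $N$.
\end{itemize}
The main example is $c=d^2/2$ on a Riemannian manifold, with $N$ the complement of the cut locus. To smooth positive probability densities $\rho,\bar\rho$, Kim, McCann and Warren associate the pseudo-metric and $n$-form
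\begin{equation}\label{eq:metric}
h=\Big(\frac{\rho\bar\rho}{|\det D\bar Dc|}\Big)^{1/n}q,\quad q=-c_{i\bar j}\,dx^id\bar x^j,
\qquad \Phi=\Phi^{\rho,\bar\rho}=\frac{\pi^*\rho+\bar\pi^*\bar\rho}{2}
\end{equation}
on $N$, where $\pi,\bar\pi$ are the projections. An $n$-plane is \emph{spacelike} if $q$ is positive definite on it. We orient such planes by $\pi$. As in \cite{KMW}, the sign of $\bar\pi^*\bar\rho$ is chosen on each component of $N$ so that it is positive on them.

A \emph{calibration} is a smooth closed $n$-form with $\Psi(\xi)\ge\|\xi\|_h$ for all oriented spacelike simple $n$-vectors $\xi$, where $\|\xi\|_h$ is the $h$-volume. The \emph{mass} $\|T\|$ of a compactly supported current in $N$ is the infimum of $T(\psi)$ over all smooth forms $\psi$, closed or not, which satisfy this inequality. It is shown in \cite{KMW} that $\Phi$ is a calibration, with equality along the graph of the optimal map. Say that a cycle $T$ has \emph{degree one} if $T(\pi^*\rho)=T(\bar\pi^*\bar\rho)=1$. Such a cycle satisfies
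\begin{equation}\label{eq:bound}
\|T\|\le T(\Phi)=1,
\end{equation}
and equality is attained when the optimal map is a diffeomorphism with graph in $N$.

No curvature hypothesis enters \eqref{eq:bound}. Its sharpness, however, is governed by the weak condition of Ma, Trudinger and Wang \cite{MTW,TW}:
\begin{equation}\tag{A3w}
\big(c_{ij\bar r}c^{\bar rs}c_{s\bar k\bar l}-c_{ij\bar k\bar l}\big)V^iV^j\bar V^k\bar V^l\ge0
\quad\text{whenever } c_{i\bar j}V^i\bar V^j=0 .
\end{equation}
Put $\kappa_2=7/8$, and $\kappa_n=0$ for $n\ge3$. Our main result is the following.

\begin{theorem}\label{th:main}
Suppose {\rm(A3w)} fails at some point of $N$. For each $\varepsilon>0$ there are smooth positive probability densities $\rho,\bar\rho$ and a calibration $\Psi$ on $(N,h)$ cohomologous to $\kappa\,\pi^*\rho+\bar\kappa\,\bar\pi^*\bar\rho$, where $\kappa,\bar\kappa\ge0$ and $\kappa+\bar\kappa<\kappa_n+\varepsilon$. Hence every compactly supported cycle of degree one in $N$ has mass less than $\kappa_n+\varepsilon$.

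If $n\ge3$, the densities can be chosen so that $\varepsilon\Phi$ is cohomologous to a calibration.
\end{theorem}

The cycles here are arbitrary de Rham currents. They need not be graphs, Lagrangian, or rectifiable.

For $c=d^2/2$ the set $N$ retracts onto the diagonal $\Delta$, and we define
\[
\m(\rho,\bar\rho)=\sup\{\|T\| : T\text{ is a compactly supported cycle homologous to }\Delta\text{ in }N\}.
\]
Testing with $\Delta$ and using \eqref{eq:bound} gives $0<\m\le1$.

\begin{theorem}\label{th:law}
Let $M=\bar M$ be Riemannian and $c=d^2/2$.
\begin{itemize}
\item[(i)] If {\rm(A3w)} fails somewhere on $N$, then $\inf_{\rho,\bar\rho}\m(\rho,\bar\rho)\le\kappa_n$.
\item[(ii)] If {\rm(A3w)} holds on $N$, then $\m(\rho,\bar\rho)=1$ for all $\rho,\bar\rho$.
\end{itemize}
In particular, for $n\ge3$ the infimum is either $0$ or $1$.
\end{theorem}

Part (ii) uses the global support theorem of the preprint \cite{O}, stated in \S\ref{S:cycles}. Nothing else in the paper depends on that theorem. Since (A3w) forces nonnegative sectional curvature \cite{Lo}, part (i) applies, for example, to every nonflat metric on a torus.

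The closest earlier result is due to Loeper \cite{Lo}: if (A3w) fails, some smooth positive densities have an optimal potential which is not $C^1$. That is a statement about one graph, and it leaves open whether other cycles attain or approach \eqref{eq:bound}. Indeed, for $c=d^2/2$, De Philippis and Figalli \cite{DF} show that the optimal map is smooth on an open set of full measure, so there is always a smooth, possibly noncompact, calibrated graph of volume $1$. Our bound on all cycles strengthens Loeper's theorem as follows. Write $d_{TV}(\rho,\rho')=\frac12\int|\rho-\rho'|$.

\begin{corollary}\label{cor:TV}
Let $c=d^2/2$ violate {\rm(A3w)}, and let $\varepsilon>0$. There are smooth positive probability densities $\rho,\bar\rho$ such that
\[
d_{TV}(\rho,\rho')+d_{TV}(\bar\rho,\bar\rho')>1-\kappa_n-\varepsilon
\]
for every pair of probability densities $\rho',\bar\rho'\in L^1(M)$ that has a $C^1$ $c$-convex optimal potential.
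\end{corollary}

For $n\ge3$ the constant $1$ is optimal. Whatever $\rho$ and $\bar\rho$ are, the pair $\rho'=\bar\rho'=\rho$ has potential $0$ and lies at distance less than $1$.

Calibrations were introduced by Harvey and Lawson \cite{HL}, carried over to indefinite metrics by Mealy \cite{Me}, and applied to Monge--Amp\`ere equations by Warren \cite{W}. The metric $q$, and the reading of (A3w) as a condition on its curvature, are due to Kim and McCann \cite{KM}. Brendle, L\'eger, McCann and Rankin \cite{BLMR} used the maximality of the graph to derive a priori estimates when this curvature is positive. We know of no earlier improvement of \eqref{eq:bound}.

In Section~\ref{S:model} we build calibrations for one model cost out of timelike foliations. In Section~\ref{S:OT} we move them into an arbitrary cost that violates (A3w), and then construct the cycles needed for Theorem~\ref{th:law}(ii) and the corollary.

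\section{Calibrations in a Plane Wave Metric}\label{S:model}

Consider quadratic forms
\begin{equation}\label{eq:xp}
q=dx\cdot dp+A(x,p)(dx,dx)
\end{equation}
on open subsets of $\R^n\times\R^n$, with $A$ symmetric. The spacelike planes are the graphs $dp=B\,dx$ with $\frac12(B+B^T)+A>0$. At each point they form a connected set, and we orient them by $dx_1\wedge\dots\wedge dx_n$. From now on $\xi$ denotes an oriented spacelike simple $n$-vector. An $n$-form $\Theta$ is \emph{semipositive} if $\Theta(\xi)\ge0$ for all $\xi$. It \emph{dominates} $q$ on a set if $\Theta(\xi)\ge\|\xi\|_q$ there. For a map $\varphi$ to $\R^n$ write $J\varphi=d\varphi_1\wedge\dots\wedge d\varphi_n$.

\begin{lemma}\label{lem:linear}
{\rm(a)} If $q\le0$ on $\ker d\varphi$ throughout a connected open set, then one of $\pm J\varphi$, denoted $[d\varphi]$, is positive on all $\xi$ over that set.

{\rm(b)} Where $q\le d\varphi\cdot d\psi$, we have $\|\xi\|_q^2\le|J\varphi(\xi)|\,|J\psi(\xi)|$.

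{\rm(c)} Where a map $E$ satisfies $E^*q'\ge q$, its differential sends spacelike planes to spacelike planes, and $\|E_*\xi\|_{q'}\ge\|\xi\|_q$.
\end{lemma}

\begin{proof}
In (a), $d\varphi$ is injective on each spacelike plane, so $J\varphi(\xi)\ne0$. The sign is constant by connectedness. For (b), let $\xi=V_1\wedge\dots\wedge V_n$ and $B_{ij}=d\varphi(V_i)\cdot d\psi(V_j)$. The symmetric part of $B$ is at least the Gram matrix of the $V_i$. Hence
\[
\|\xi\|_q^2\le\det\tfrac12(B+B^T)\le\det B=J\varphi(\xi)J\psi(\xi).
\]
The middle inequality holds for every matrix with positive definite symmetric part; it is the one underlying \cite{W,KMW}. Part (c) follows by comparing Gram matrices.
\end{proof}

Our model cost and its metric are
\begin{equation}\label{eq:model}
c_0=-x\cdot y+\tfrac14x_1^2y_2^2,\qquad
q_0=dx\cdot dy-x_1y_2\,dx_1dy_2=dx\cdot dp+\tfrac12p_2^2\,dx_1^2,
\end{equation}
where $p=-D_xc_0=y-\frac12x_1y_2^2e_1$. This is a plane wave metric. Its Monge--Amp\`ere operator is of the type that occurs in the Heinz--Lewy counterexample \cite{Sc}.

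For $j\ge3$ put $u_j=(x_j+y_j)/2$ and $v_j=(x_j-y_j)/2$, so that $dx_jdy_j=du_j^2-dv_j^2$. We view
\[
W_\ell=\{|x_1|,|y_2|,|v_3|,\dots,|v_n|<\ell\}
\]
as a trivial bundle over a cube, with fibre coordinates $(y_1,x_2,u_3,\dots,u_n)\in\R^n$. By Stokes' theorem, a closed $n$-form on $W_\ell$ with bounded support has the same integral over every fibre.

\begin{definition}
A \emph{model of ratio $\mu$} consists of a number $\ell>0$, compact sets $K,\bar K\subset(-\ell,\ell)^n$ of positive measure, and a smooth closed semipositive $n$-form $\Theta$ on $(W_\ell,q_0)$ with bounded support. We require that $\Theta$ dominate $q_0$ on a neighborhood of $K\times\bar K=\{x\in K,\ y\in\bar K\}$, and that
\[
\Big|\int_{\rm fibre}\Theta\Big|\le\mu\,|K|^{1/2}|\bar K|^{1/2}.
\]
\end{definition}

In the next proof, $K\times\bar K$ is a thin tube around a totally null surface of size $L$. We use two timelike foliations. The leaves of the first run along the tube. Those of the second are helical and cross the tube about $L$ times, which is the source of the gain.

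\begin{proposition}\label{prop:three}
If $n\ge3$, there are models of arbitrarily small ratio.
\end{proposition}

\begin{proof}
\emph{Coordinates.} Set
\begin{gather*}
s=x_1,\quad t=y_2,\quad z=x_3+\tfrac12s^2,\quad w=y_3+\tfrac12t^2,\\
P=y_1-sw,\quad Q=x_2-tz .
\end{gather*}
Write $q''=\sum_{j\ge4}(du_j^2-dv_j^2)$. Expanding $dx_3dy_3=(dz-s\,ds)(dw-t\,dt)$ gives
\[
q_0=ds\,dP+dt\,dQ+dz\,dw+w\,ds^2+z\,dt^2+q''.
\]
With $s_\pm=(s\pm t)/2$, $P_\pm=P\pm Q$, $u=(z+w)/2$ and $v=(z-w)/2$, this becomes
\begin{gather}
q_0=ds_+dP_++ds_-dP_-+du^2-dv^2+w\,ds^2+z\,dt^2+q'',\label{eq:normal}\\
w\,ds^2+z\,dt^2=2u\,(ds_+^2+ds_-^2)-4v\,ds_+ds_- .\label{eq:potential}
\end{gather}
This change of variables and its inverse are polynomial. On a fibre of $W_\ell$, the functions $s_\pm,v,v_4,\dots,v_n$ are constant and $(P_+,P_-,u,u_4,\dots,u_n)$ are global coordinates.

\emph{An oval.} On the circle $(P_+,u)=(-\sin\theta,\cos\theta-1)$ we have
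\[
\partial_\theta P_++(\partial_\theta u)^2+2u=\cos\theta-\cos^2\theta-1\le-\tfrac34 .
\]
Make a $C^1$-small change of this curve so that it equals $(-\theta,0)$ for $|\theta|\le\theta_0$, with $0<\theta_0<1$. Let $(\theta,\nu)$ be normal coordinates on a thin annulus $|\nu|<\nu_0$ around the new curve, where $\nu$ is the outward distance. On this annulus we may assume
\begin{equation}\label{eq:oval}
\partial_\theta P_++(\partial_\theta u)^2+2u\le-\tfrac14,\qquad u\le1 .
\end{equation}
For $|\theta|<\theta_0$ we have $\theta=-P_+$ and $\nu=u$.

\emph{The sets.} Fix $\delta=\theta_0/5$. For $L>\max(12,2/\nu_0)$ put $\ell=L^2$ and
\begin{align*}
K&=\{x:\ |s|\le L,\ |x_2|\le\delta,\ |z|\le\delta/L,\ |x_j|\le1\ (j\ge4)\},\\
\bar K&=\{y:\ |t|\le L,\ |y_1|\le\delta,\ |w|\le\delta/L,\ |y_j|\le1\ (j\ge4)\}.
\end{align*}
Then $|K|=|\bar K|=2^n\delta^2$, independently of $L$. On $K\times\bar K$ we have $|s_\pm|\le L$, $|P_\pm|\le4\delta$ and $|u|,|v|\le\delta/L$.

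Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\chi_*=\prod_{j\ge4}\chi(u_j/2)$. Below, $C$ is independent of $L$.

\emph{The first form.} Choose a smooth function $k$ with $|k'|\le1$, with $k(v)=0$ for $|v|\le1/L$, and with $k(v)\ge|v|-2/L$. Let $\lambda=12/L$ and
\[
\varphi=(P_++\lambda s_+,\ P_-+\lambda s_-,\ u+k(v),\ u_4,\dots,u_n).
\]
On the connected set $\{\varphi_3<3/L\}$ we have $\max(z,w)=u+|v|<5/L$. There \eqref{eq:normal} shows that, on $\ker d\varphi$,
\[
q_0\le(10/L-\lambda)(ds_+^2+ds_-^2)+(k'^2-1)\,dv^2\le0 .
\]
By Lemma~\ref{lem:linear}(a),
\[
\Theta_1=\chi(\varphi_1/14)\,\chi(\varphi_2/14)\,\chi(L\varphi_3)\,\chi_*\,[d\varphi],
\]
extended by zero, is semipositive. It is closed, being the pullback of a form of top degree. Its support in $W_\ell$ is bounded, and its fibre integral is at most $C/L$ in absolute value.

\emph{The second form.} Choose $v_0$ such that $|v|<v_0$ on $W_\ell$, and put $Z=2+16v_0^2$. On the connected set $\{|\nu|<\nu_0,\ |v|<v_0\}$ let
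\[
\psi=(s_+-\theta,\ s_-+P_-/Z,\ \nu,\ u_4,\dots,u_n).
\]
The first component is defined modulo $2\pi$, but only its differential is used. On $\ker d\psi$ we have $d\theta=ds_+$, $d\nu=0$ and $dP_-=-Z\,ds_-$. So \eqref{eq:normal}--\eqref{eq:oval} give
\[
q_0\le-\tfrac14ds_+^2-16v_0^2\,ds_-^2-4v\,ds_+ds_-\le0
\]
there. Hence
\[
\Theta_2=\chi\big(\psi_2/(2L)\big)\,\chi(L\nu)\,\chi_*\,[d\psi],
\]
extended by zero, is closed and semipositive on $W_\ell$, with bounded support. Its fibre integral is at most $2\pi\cdot8L\cdot(4/L)\cdot8^{n-3}\le C$ in absolute value.

\emph{Domination.} Near $K\times\bar K$ all cutoffs equal $1$. Also $\varphi_3=\psi_3=u$, $\psi_1=s_++P_+$, and $|z|,|w|<1/L$ there. Completing squares, we find
\begin{align*}
d\varphi_1d\psi_1&=(dP_++\lambda\,ds_+)(ds_++dP_+)\ge ds_+dP_++(\lambda-\lambda^2/4)\,ds_+^2,\\
d\varphi_2d\psi_2&=(dP_-+\lambda\,ds_-)(ds_-+dP_-/Z)\ge ds_-dP_-+(\lambda-\lambda^2/4)\,ds_-^2 .
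\end{align*}
Since $\lambda-\lambda^2/4\ge9/L$, comparison with \eqref{eq:normal} gives $q_0\le d\varphi\cdot d\psi$. By Lemma~\ref{lem:linear}(b), $\|\xi\|_{q_0}^2\le\Theta_1(\xi)\Theta_2(\xi)$. Therefore
\[
\Theta=\tfrac12\big(L^{1/2}\Theta_1+L^{-1/2}\Theta_2\big)
\]
dominates $q_0$ near $K\times\bar K$. It defines a model of ratio $CL^{-1/2}$.
\end{proof}

For $n=2$ the variables $z,w$ are not available, and we obtain a smaller gain by a different construction.

\begin{proposition}\label{prop:two}
If $n=2$, there are models of every ratio greater than $7/8$.
\end{proposition}

\begin{proof}
Write $x=(s,Q)$ and $y=(P,t)$, and define $s_\pm,P_\pm$ as before. Then
\[
q_0=ds\,dP+dt\,dQ-st\,ds\,dt=ds_+dP_++ds_-dP_--(s_+^2-s_-^2)(ds_+^2-ds_-^2).
\]
Take $\ell=1$. We use three graphs $(P,Q)=V^i(s,t)$, $i\in\{0,+,-\}$, over the square $|s|,|t|<1$. On each of them $q_0\le0$.
\begin{itemize}
\item Let $V^0=(\frac12s(t^2-1),0)$. On its graph, $q_0=\frac12(t^2-1)ds^2$. It vanishes at the four corners of the square.
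\item Define $V^+$ by $P_+=\frac13s_+^3-s_+s_-^2$ and $P_-=(s_+^2-2)s_-$. On its graph, $q_0=(2s_+^2-s_-^2-2)ds_-^2$. Its values at $\pm(1,1)$ are $\pm(\frac16,\frac16)$.
\item Obtain $V^-$ from $V^+$ by the isometry $(t,Q)\mapsto(-t,-Q)$. Its values at $\pm(1,-1)$ are $\pm(\frac16,-\frac16)$.
\end{itemize}
For small $\eta>0$ let
\[
K=\{1-2\eta\le|s|\le1-\eta,\ |Q|\le\tfrac19\},\quad
\bar K=\{1-2\eta\le|t|\le1-\eta,\ |P|\le\tfrac19\}.
\]
Both sets have area $4\eta/9$. Let $\alpha$ be smooth, odd and nondecreasing, with $\alpha(s)=\eta+(s-1+2\eta)/\eta$ near $[1-2\eta,1-\eta]$. Put
\[
U=(\alpha(s)+9P,\ \alpha(t)+9Q),\qquad\varphi^i=U-9V^i(s,t).
\]
The level sets of $\varphi^i$ are graphs over the square. The metric induced on each is that of the graph of $V^i$ minus $(\alpha'(s)ds^2+\alpha'(t)dt^2)/9$. Thus $[d\varphi^i]$ is defined on $W_1$.

Set $\mathbf a=(ds,dt)/\eta$ and $\mathbf b=9(dP,dQ)$. Near $K\times\bar K$,
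\[
q_0=\tfrac\eta9\big(\mathbf a\cdot\mathbf b+O(\eta)|\mathbf a|^2\big),\qquad d\varphi^i=\mathbf a+\mathbf b+O(\eta)|\mathbf a| .
\]
For $0\le\epsilon\le1$ we have $(1+\epsilon)|\mathbf a+\mathbf b|^2-4\mathbf a\cdot\mathbf b\ge2\epsilon(|\mathbf a|^2+|\mathbf b|^2)$. Taking $\epsilon=C\eta$ with $C$ large absorbs the errors, so $q_0\le\gamma|d\varphi^i|^2$ with $\gamma=(1+C\eta)\eta/36$. By Lemma~\ref{lem:linear}(b), each $\gamma[d\varphi^i]$ dominates $q_0$ near $K\times\bar K$.

On $K\times\bar K$ we have $|U_1|,|U_2|\le2+\eta$, and $(s,t)$ is within $O(\eta)$ of a corner. If $\min(|U_1|,|U_2|)\le1$, then $\varphi^0$ is within $O(\eta)$ of the cross
\[
X^0=([-2,2]\times[-1,1])\cup([-1,1]\times[-2,2]).
\]
Otherwise $s,t$ have the signs of $U_1,U_2$. In that case one of $\varphi^\pm$ is within $O(\eta)$ of $X^\pm=[-\frac12,\frac12]^2$.

Choose smooth compactly supported $\chi^i\ge0$, equal to $1$ on slightly larger neighborhoods of the $X^i$, with $\int\chi^i=|X^i|+O(\eta)$. Then $\Theta=\gamma\sum_i\chi^i(\varphi^i)[d\varphi^i]$ defines a model of ratio
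\[
\frac{\gamma\,(12+1+1+O(\eta))}{4\eta/9}=\frac78+O(\eta).\qedhere
\]
\end{proof}

We end this section by bending the leaves of a model so that $p$ stays bounded along them.

\begin{lemma}\label{lem:close}
Given a model of ratio $\mu$, there is a smooth closed semipositive form $\Theta'$ on the slab $\{|x_1|<\ell\}\subset\R^{2n}$ with the following properties. It dominates $q_0$ near $K\times\bar K$, the coordinate $p$ is bounded on its support, and $|\int_{x=0}\Theta'|\le\mu|K|^{1/2}|\bar K|^{1/2}$.
\end{lemma}

\begin{proof}
Choose $\ell_0<\ell$ with $K,\bar K\subset(-\ell_0,\ell_0)^n$. Let $g:(-\ell,\ell)\to\R$ be smooth, nondecreasing, onto, and zero on $[-\ell_0,\ell_0]$. Let $\beta:\R\to(-\ell,\ell)$ be smooth and equal to the identity on $[-\ell_0,\ell_0]$, with $|\beta'|\le1$. Define a map $E$ from $\mathcal D=\{|x_1|,|y_2|,\dots,|y_n|<\ell\}$ to $W_\ell$ by keeping $x_1,y_1,y_2$ fixed and sending
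\[
x_2\mapsto x_2+g(y_2),\qquad u_j\mapsto u_j+g(y_j),\qquad v_j\mapsto\beta(v_j+g(y_j))\quad(j\ge3).
\]
Then
\[
E^*q_0\ge q_0+g'(y_2)\,dy_2^2+2\sum_{j\ge3}g'(y_j)\,dy_j^2\ge q_0 .
\]
The map $E$ is the identity near $K\times\bar K$, so by connectedness it preserves the orientation of all spacelike planes. Hence $\Theta'=E^*\Theta$ is closed and semipositive, and dominates $q_0$ near $K\times\bar K$.

On the support of $\Theta'$, the functions $y_1$, $x_2+g(y_2)$ and $u_j+g(y_j)$ are bounded. So $\Theta'$ vanishes near each point of $\partial\mathcal D$ inside the slab, and it extends by zero. On its support $y$ is bounded, hence so is $p$.

On $\mathcal D\cap\{x=0\}$ the fibre coordinates of $E$ are
\[
(y_1,\ g(y_2),\ y_3/2+g(y_3),\ \dots,\ y_n/2+g(y_n)).
\]
This is a proper map of degree one to $\R^n$. Contract the base coordinates of $E$ linearly to zero. The pullback of $\Theta$ by this homotopy has compact support, so Stokes' theorem gives $|\int_{x=0}\Theta'|=|\int_{\rm fibre}\Theta|$.
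\end{proof}

\section{Consequences for Optimal Transportation}\label{S:OT}

\subsection{Coordinates near a point where (A3w) fails}

Let (A3w) fail at $(x_0,\bar x_0)\in N$. Adding to $c$ functions of one variable changes neither $q$ nor (A3w). We may therefore assume that $c(\cdot,\bar x_0)$ vanishes near $x_0$ and $c(x_0,\cdot)$ vanishes near $\bar x_0$. Use the cost-exponential coordinates $x=-\bar Dc(\cdot,\bar x_0)$ and $y=-Dc(x_0,\cdot)$ (compare \cite{FKM}), in bases for which $-D\bar Dc(x_0,\bar x_0)=I$. Then
\begin{equation}\label{eq:G}
c=-x\cdot y+\sum x_ix_jy_ky_l\,G_{ijkl}(x,y)
\end{equation}
near the origin, with $G_{ijkl}$ smooth. The failure of (A3w) now says that $\partial_V^2\partial_{\bar V}^2c(0,0)>0$ for some $V\cdot\bar V=0$. After a linear change $(x,y)\mapsto(Bx,B^{-T}y)$ we may assume
\[
c_{x_1x_1y_2y_2}(0,0)=1 .
\]
Reversing the signs of $x_1$ and $y_1$ if necessary, we may also assume that the chart $x$ is positively oriented.

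Let $U$ be a small coordinate ball around $x_0$, and let $p=-Dc$. By (A1) and (A2), $(x,p)$ are coordinates on \emph{all} of $N_U=N\cap(U\times\bar M)$. In these coordinates $q$ has the form \eqref{eq:xp}, with $A=D^2_xc$. Semiconcavity and compactness give
\begin{equation}\label{eq:semi}
|p|\le C_0,\qquad A\le C_0I\qquad\text{on }N_U .
\end{equation}
These are the only bounds we need far from $\bar x_0$.

Write $p=(p_1,p')$, and likewise for $x$ and $y$. Choose a small $\delta_0>0$ with $\{|x|,|p|\le\delta_0\}\subset N_U$. Put $H(p)=A_{11}(0,(0,p'))$, and let $\Lambda\ge1$ be a Lipschitz constant for $H$ on $|p|\le\delta_0$. Since $p=y$ when $x=0$, we have $H(0)=0$, $DH(0)=0$ and $H_{p_2p_2}(0)=1$. Consequently, as $b\to0$,
\begin{equation}\label{eq:H}
H(p)=\tfrac12p_2^2+O(b^{5/2})\quad\text{if } p_2=O(b)\text{ and }p_j=O(b^{3/2})\ (j\ge3).
\end{equation}
Finally, fix
\[
r=\min\Big(\frac1{2\Lambda},\frac{\delta_0}{2C_0}\Big).
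\]

\subsection{Moving a model into $N$}

\begin{proposition}\label{prop:move}
Suppose that {\rm(A3w)} fails and that there is a model of ratio $\mu$ in dimension $n$. Let $\mu'>\mu$. Then there are smooth nonnegative probability densities $\rho_1,\bar\rho_1$ and a smooth closed form $\Psi_1$ on $N$, cohomologous to $\mu'\pi^*\rho_1$, such that everywhere on $N$
\begin{equation}\label{eq:dom}
\Psi_1(\xi)\ge\Big(\frac{\rho_1\bar\rho_1}{|\det D\bar Dc|}\Big)^{1/2}\|\xi\|_q .
\end{equation}
\end{proposition}

\begin{proof}
Let $b>0$ be small and put $a=b^3$. Constants may depend on $c$ and on the model, but not on $b$.

\emph{Step 1: rescaling the model.} With $\sigma=r/\ell$, let
\begin{align*}
X_b&=\operatorname{diag}(\sigma,\ \sigma^2b,\ \sigma^2b^{1/2},\dots,\sigma^2b^{1/2}),\\
Y_b&=\operatorname{diag}(\sigma b^2,\ b,\ b^{3/2},\dots,b^{3/2}).
\end{align*}
The map $(x,y)\mapsto(X_bx,Y_by)$ multiplies $c_0$ and $q_0$ by $\sigma^2b^2$, and acts on $p$ by $Y_b$. Let $\Theta_b$ be $(\sigma b)^n$ times the pushforward of the form $\Theta'$ of Lemma~\ref{lem:close}. Put $K_b=X_bK$ and $\bar K_b=Y_b\bar K$.

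The form $\Theta_b$ is closed and semipositive for $q_0$ on $\{|x_1|<r\}$. It dominates $q_0$ on the image $\mathcal O_b$ of a fixed open neighborhood of $K\times\bar K$. Moreover,
\begin{equation}\label{eq:period}
\Big|\int_{x=0}\Theta_b\Big|\le\mu|K_b|^{1/2}|\bar K_b|^{1/2}.
\end{equation}
On its support, $p_1=O(b^2)$, $p_2=O(b)$, and $p_j=O(b^{3/2})$ for $j\ge3$.

\emph{Step 2: rescaling the cost.} Multiply $c$ by $a^{-2}$; this does not change the right side of \eqref{eq:dom}. Introduce new coordinates $x,y,p$, in terms of which the old ones are $(ax_1,a^2x')$, $(ay_1,y')$ and $(ap_1,p')$. This scaling is of the type used in Penrose's plane wave limit \cite{Pe}.

We still have $p=-Dc$ and \eqref{eq:xp}. The new matrix $A$ is the old one multiplied on both sides by $\operatorname{diag}(1,a,\dots,a)$. So $A\le C_0I$ still holds, and now $|p|\le C_0/a$. The function $\det D\bar Dc$ is unchanged. By smoothness and \eqref{eq:G}, for $|x|\le1$ we have
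\begin{align}
A&=H(p)\,e_1\otimes e_1+O(a)&&\text{if }|p|\le\delta_0,\label{eq:Aa}\\
p&=y-x_1H(y)\,e_1+O(a)&&\text{if }y\in\bar K_b.\label{eq:pa}
\end{align}

\emph{Step 3: an expanding shear.} There is $r_1<r$ such that $K_b\subset\{|x|<r_1\}$ for all small $b$. Let $f$ be smooth and nondecreasing on $[0,r)$, equal to $b^{9/4}$ on $[0,r_1]$, and tending to infinity at $r$. Map $N_U\cap\{|x|<r\}$ to the model space, written in its coordinates $(x,p)$, by
\[
\Sigma(x,p)=(x,\tilde p),\qquad\tilde p=p+f(|x|)\,x .
\]
Let $\Psi_0=\Sigma^*\Theta_b$. Since $p$ is bounded on $N_U$ and $\tilde p$ is bounded on the support of $\Theta_b$, the form $\Psi_0$ vanishes for $|x|$ close to $r$. It extends by zero to a smooth closed form on $N$.

As $f'\ge0$,
\[
\Sigma^*q_0\ge dx\cdot dp+f|dx|^2+\tfrac12\tilde p_2^2\,dx_1^2 .
\]
We claim that, for small $b$,
\begin{equation}\label{eq:claim}
A\le fI+\tfrac12\tilde p_2^2\,e_1\otimes e_1\qquad\text{on }\Sigma^{-1}(\operatorname{spt}\Theta_b).
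\end{equation}
This is clear where $f\ge C_0$. Where $f<C_0$, we have $|p|\le|\tilde p|+C_0r\le\delta_0$, so \eqref{eq:Aa} applies. By \eqref{eq:H},
\[
H(p)\le H(\tilde p)+\Lambda rf\le\tfrac12\tilde p_2^2+Cb^{5/2}+\tfrac12f .
\]
For small $b$ the errors satisfy $C(b^{5/2}+a)\le\frac12b^{9/4}\le\frac12f$, which proves \eqref{eq:claim}.

Thus $\Sigma^*q_0\ge q$ on $\Sigma^{-1}(\operatorname{spt}\Theta_b)$. The map $\Sigma$ preserves $x$, and hence orientations. By Lemma~\ref{lem:linear}(c), $\Psi_0$ is semipositive on $N$ and dominates $q$ on $\Sigma^{-1}(\mathcal O_b)$.

\emph{Step 4: the densities.} Consider a point of $N$ with coordinates $(x,y)\in K_b\times\bar K_b$. By \eqref{eq:model}, its image under $\Sigma$ has model coordinates $(x,\tilde y)$, where $\tilde y=\tilde p+\frac12x_1\tilde p_2^2e_1$. From \eqref{eq:H} and \eqref{eq:pa} we get $\tilde y=y+O(b^{9/4})$, so
\[
Y_b^{-1}(\tilde y-y)=O(b^{1/4}).
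\]
For small $b$, therefore, the open set $\Sigma^{-1}(\mathcal O_b)$ contains $K_b\times\bar K_b$. Also $|\det D\bar Dc|\to1$ uniformly on $K_b\times\bar K_b$.

Fix $\gamma>1$ with $\gamma\mu<\mu'$, and then fix $b$ small. Obtain $\rho_1$ and $\bar\rho_1$ by mollifying $\mathbf 1_{K_b}/|K_b|$ and $\mathbf 1_{\bar K_b}/|\bar K_b|$ at a sufficiently small scale. Then $\rho_1\bar\rho_1\le(|K_b||\bar K_b|)^{-1}$. On the support of $\rho_1\bar\rho_1$, the form $\Psi_0$ dominates $q$ and $|\det D\bar Dc|>\gamma^{-2}$. Hence
\[
\Psi_1=\gamma\,(|K_b||\bar K_b|)^{-1/2}\,\Psi_0
\]
satisfies \eqref{eq:dom}.

\emph{Step 5: the cohomology class.} The formula $\Sigma^*\Theta_b$ defines a closed form on the whole product $\{|x|<r,\ |p|<2C_0/a\}$, and this form vanishes for $|x|$ near $r$. Let $\omega$ be its restriction to $p=0$. The homotopy $(x,p)\mapsto(x,\tau p)$, $0\le\tau\le1$, gives a primitive of $\Psi_0-\pi^*\omega$ that also vanishes for $|x|$ near $r$. Thus $\Psi_0$ is cohomologous on $N$ to $\pi^*\omega$, and hence to $(\int_M\omega)\,\pi^*\rho_1$.

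The number $\int_M\omega$ is the integral of $\Theta_b$ over the graph $x\mapsto(x,f(|x|)x)$. The second component of this map is a diffeomorphism from $\{|x|<r\}$ onto $\R^n$. Contracting the first component to zero and applying Stokes' theorem, we find that $|\int_M\omega|$ equals the left side of \eqref{eq:period}.

So $\Psi_1$ is cohomologous to $\mu''\pi^*\rho_1$ with $|\mu''|\le\gamma\mu<\mu'$. Adding the semipositive form $(\mu'-\mu'')\pi^*\rho_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Propositions~\ref{prop:three} and~\ref{prop:two}, we may apply Proposition~\ref{prop:move} with $\mu'=\kappa_n+\varepsilon/2$. Fix smooth positive probability densities $\rho_0,\bar\rho_0$. For $0<\eta<1$ put
\[
\rho=(1-\eta)\rho_1+\eta\rho_0,\qquad\bar\rho=(1-\eta)\bar\rho_1+\eta\bar\rho_0 .
\]
Then
\[
\sqrt{\rho\bar\rho}\le\sqrt{\rho_1\bar\rho_1}+\sqrt\eta\,\big(\sqrt{\rho_0\bar\rho}+\sqrt{\rho_1\bar\rho_0}\big).
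\]
The calibration inequality of \cite{KMW} reads
\[
\Phi^{\rho,\bar\rho}(\xi)\ge\big(\rho\bar\rho/|\det D\bar Dc|\big)^{1/2}\|\xi\|_q=\|\xi\|_h,
\]
and it extends to nonnegative densities by continuity. Together with \eqref{eq:dom}, it shows that
\[
\Psi=\Psi_1+\sqrt\eta\,\big(\Phi^{\rho_0,\bar\rho}+\Phi^{\rho_1,\bar\rho_0}\big)
\]
is a calibration for $h$. All probability densities on $M$ are cohomologous, and likewise on $\bar M$. So $\Psi$ has the required class, with $\kappa=\mu'+\sqrt\eta$ and $\bar\kappa=\sqrt\eta$, once $\sqrt\eta<\varepsilon/4$. For a cycle of degree one, $\|T\|\le T(\Psi)=\kappa+\bar\kappa$.

If $n\ge3$, apply this with $\varepsilon/2$ in place of $\varepsilon$. Adding the semipositive form $(\frac\varepsilon2-\kappa)\pi^*\rho+(\frac\varepsilon2-\bar\kappa)\bar\pi^*\bar\rho$ then gives a calibration cohomologous to $\varepsilon\Phi$.
\end{proof}

\subsection{Potentials defining a cycle}\label{S:cycles}

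From now on $M=\bar M$ is Riemannian and $c=d^2/2$. We identify vectors with covectors. The exponential map identifies $N$ with a fibrewise star-shaped neighborhood of the zero section, and $p=-Dc=\exp_x^{-1}\bar x$.

A \emph{potential}, or $c$-convex function, has the form $u(x)=\max_{\bar x}\{-c(x,\bar x)-\bar u(\bar x)\}$ with $\bar u$ continuous. It is semiconvex, and $\partial u$ denotes its ordinary subdifferential. We use two standard facts.
\begin{itemize}
\item The optimal map between probability densities $\rho',\bar\rho'\in L^1$ is $F=\exp\nabla u$ for some potential $u$ \cite{Mc}.
\item At almost every $x$, the potential is twice differentiable in the sense of Alexandrov and $(x,F(x))\in N$. For $\rho'$-almost every $x$, in coordinates,
\begin{equation}\label{eq:Jac}
\rho'(x)=\bar\rho'(F(x))\,\frac{\det(D^2u+A)}{|\det D\bar Dc|};
\end{equation}
see \cite[Proposition 4.1 and Theorem 4.2]{CMS}.
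\end{itemize}

Call $u$ \emph{globally supported} if, for every $x$ and every $p\in\partial u(x)$, we have $d(x,\exp_xp)=|p|$ and the function $u+c(\cdot,\exp_xp)$ attains its minimum at $x$. Every $C^1$ potential is globally supported. Indeed, if $\bar x$ attains the maximum defining $u(x)$, then any minimizing velocity from $x$ to $\bar x$ is a subgradient of $u$, and so equals $\nabla u(x)$.

The global support theorem \cite[Theorem 1.2(i)]{O} states that \emph{on a closed connected Riemannian manifold of dimension at least two which satisfies {\rm(A3w)} on $N$, every potential is globally supported}. For manifolds assumed to have convex injectivity domains, this principle goes back to \cite{FRV}.

\begin{proposition}\label{prop:cycle}
Suppose the optimal map from $\rho'$ to $\bar\rho'$ has a globally supported potential $u$. Then, for all smooth positive probability densities $\rho,\bar\rho$,
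\[
\m(\rho,\bar\rho)\ge1-d_{TV}(\rho,\rho')-d_{TV}(\bar\rho,\bar\rho').
\]
\end{proposition}

\begin{proof}
For $0<\tau<1$ let
\[
\Gamma_\tau=\{(x,\exp_x\tau p):x\in M,\ p\in\partial u(x)\}.
\]
This is a compact subset of $N$, since the velocities $p$ are minimizing. For such $x,p$, the triangle inequality gives
\[
c(x',\exp_xp)\le\tau^{-1}c(x',\exp_x\tau p)+\tfrac12(1-\tau)|p|^2,
\]
with equality at $x'=x$. Hence $\tau u+c(\cdot,\exp_x\tau p)$ attains its minimum at $x$. It follows that
\begin{equation}\label{eq:mono}
c(x,\bar x')+c(x',\bar x)-c(x,\bar x)-c(x',\bar x')\ge0
\quad\text{for }(x,\bar x),(x',\bar x')\in\Gamma_\tau .
\end{equation}

We parametrize $\Gamma_\tau$ by Minty's method, as in \cite{MPW,KMW}. Over a coordinate ball, $\Gamma_\tau$ is the graph of $\partial(\tau u)$ in the coordinates $(x,p)$. Choose $C$ such that $\tau u+\frac12(C-1)|x|^2$ is convex and $A\le(C-1)I$. Then $\zeta=p+Cx$ ranges over the subgradients of a uniformly convex function. It therefore maps this part of $\Gamma_\tau$ onto an open subset of $\R^n$ by a bi-Lipschitz homeomorphism. Thus $\Gamma_\tau$ is a closed Lipschitz submanifold. Expanding \eqref{eq:mono} to second order shows that $q\ge0$ on its tangent planes.

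At each point of $N$, the $n$-planes with $q\ge0$ form a closed ball whose interior consists of the spacelike planes. They inherit an orientation by continuity. Since $q<0$ on $\ker d\zeta$, the form $J\zeta$ vanishes on none of them. It is positive on the spacelike graphs $dp=\lambda\,dx$ with $\lambda$ large, and hence on all of them. So the charts $\zeta$ orient $\Gamma_\tau$ consistently, and this orientation agrees with that of its tangent planes.

Let $T_\tau$ be the resulting cycle. The form $\pi^*\rho$ is nonnegative on its tangent planes, and $\pi$ is one-to-one over almost every point of $M$. The area formula gives $T_\tau(\pi^*\rho)=1$, so $T_\tau$ is homologous to $\Delta$.

By continuity, each form admitted in the definition of mass is at least the $h$-volume on the tangent planes of $T_\tau$. Over almost every $x$, the tangent plane is the graph of $\tau D^2u(x)$. Writing $F_\tau=\exp(\tau\nabla u)$, we obtain
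\[
\m(\rho,\bar\rho)\ge\|T_\tau\|\ge\int_M\Big(\rho\,(\bar\rho\circ F_\tau)\,\frac{\det(\tau D^2u+A)}{|\det D\bar Dc|}\Big)^{1/2}dx,
\]
where $A$ and $D\bar Dc$ are evaluated at $(x,F_\tau(x))$. Let $\tau\to1$. Fatou's lemma and \eqref{eq:Jac} yield
\[
\m(\rho,\bar\rho)\ge\int_{\{\rho'>0\}}\Big(\frac{\rho}{\rho'}\Big)^{1/2}\Big(\frac{\bar\rho}{\bar\rho'}\circ F\Big)^{1/2}\rho' .
\]
For $\alpha,\beta\ge0$ we have $\sqrt{\alpha\beta}\ge1-(1-\alpha)_+-(1-\beta)_+$. Since $F_\#\rho'=\bar\rho'$, the last integral is at least $1-\int(\rho'-\rho)_+-\int(\bar\rho'-\bar\rho)_+$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law} and Corollary~\ref{cor:TV}]
Cycles homologous to $\Delta$ have degree one, so Theorem~\ref{th:main} gives part (i). For part (ii), the global support theorem lets us apply Proposition~\ref{prop:cycle} with $\rho'=\rho$ and $\bar\rho'=\bar\rho$. This gives $\m\ge1$, and \eqref{eq:bound} gives the reverse inequality. For the corollary, choose densities with $\m(\rho,\bar\rho)<\kappa_n+\varepsilon$ and apply Proposition~\ref{prop:cycle} to the $C^1$ potential.
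\end{proof}

\begin{remark}
Our results are compatible with the maximization theorem of \cite{KMW}, which compares currents having the same boundary. They show how hard it can be to remove that boundary. Let $c=d^2/2$ violate (A3w), let $n\ge3$, and choose densities for which $\varepsilon\Phi$ is cohomologous to a calibration $\Psi$. Let $S$ be a compact piece of the optimal graph in $N$. Suppose $S'$ has nonnegative mass and $S+S'$ is a cycle homologous to $k\Delta$. Then
\[
\|S\|\le S(\Psi)\le(S+S')(\Psi)=\varepsilon k .
\]
So a piece carrying half of the transported mass can be completed in this way only to a cycle of degree at least $1/(2\varepsilon)$.
\end{remark}

\begin{remark}
We do not claim that $7/8$ is sharp. In particular, we do not know whether $\inf\m$ can be positive on a surface that violates (A3w).
\end{remark}

\end{document}
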